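# A sharp diffusive law for the minimax factorization of reversible multivariate Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much information is lost when the powers of a local reversible Markov chain are replaced by one transition matrix that factorizes over blocks of coordinates. The KL distance from the time-$t$ kernel to the factorizable kernels is at most a constant times the expected number of random walkers, one started at each coordinate, that have changed block at time $t$. No mixing assumption is made, and the initial law is arbitrary. On a lattice, the mutual information between a region $A$ and its complement therefore grows at most like $\sqrt t\,|\partial A|$. For $d$ sites in dimension $D$, time horizon $T$ and blocks of at most $L^D$ sites, we show that the value of the minimax problem of Lai and Choi, for the worst chain and the best partition, has order exactly
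$$d\Big(\min\{1,\sqrt T/L\}+L^{-D}\ln(1+L)\Big).$$
The lower bound comes from a finite-range chain with a bounded alphabet that, in equilibrium, scrambles a segment of length $b$ in time $O(b^2)$.

## 1 Introduction

A standard way to make a Markov chain on $\mathcal X=\mathcal X^{(1)}\times\dots\times\mathcal X^{(d)}$ tractable is to split its coordinates into blocks that evolve independently. To use such an approximation, one needs to know how much information it must lose, and how large the blocks must be for a given time horizon. This paper answers both questions, up to constants, for local reversible chains.

**Related works.** Choi, Wang and Wolfer [1] study the KL distance from a chain to the factorizable chains, which is Ay's stochastic interaction [2], and use it to track the error of a factored filter. Lai and Choi [3] introduce the minimax version and derive its dual. They compute it for powers and lazy versions of a reversible chain with $d\le10$, but do not address its growth with the dimension or the horizon.

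To our knowledge, the general bounds available for information crossing a cut are linear in time, as in the spacetime area law of [4]. Linear growth is observed in deterministic cellular automata [5]. Area laws are also known for Gibbs states [6, 7] and for fixed points of rapidly mixing dynamics [8], but these do not concern transition kernels. Diffusive estimates from reversibility go back to the Carne–Varopoulos bound [9], and a many-body version appears in [10]. These are $L^2$ estimates, which do not directly control entropies of large blocks.

Our upper bound develops the local free-energy method of Holley and Stroock [11] and Fritz [12]. Other borrowed ideas are credited where they are used. We now describe the results and the organization of the paper.

**Problem setup.** For a partition $\mathbf S=(S_1,\dots,S_m)$ of $[d]=\{1,\dots,d\}$, let $\mathcal F(\mathbf S)$ be the set of transition matrices $\otimes_jQ_j$, where $Q_j$ acts on the coordinates in $S_j$. Put
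$$\Phi^\mu_{\mathbf S}(M)=\min_{Q\in\mathcal F(\mathbf S)}D^\mu_{\rm KL}(M\|Q),\qquad \overline v(\mathbf S,\mathcal B)=\min_{Q\in\mathcal F(\mathbf S)}\sup_{M\in\mathcal B}D^\pi_{\rm KL}(M\|Q).$$
Let $G$ be a $\pi$-reversible generator and $P_t=e^{tG}$. Let $P=I+G/\nu$, with $\nu$ large enough that $P$ is stochastic. For a single-site sampler one takes $\nu=d$, so that $t$ counts sweeps. We consider
$$\mathcal B_T=\{\mathbb E[P^\tau]:\ \tau\ge0\text{ a random integer},\ \mathbb E\tau\le\nu T\}.$$
This family contains the powers and lazy chains of [3] up to the horizon $T$, and all $P_t$ with $t\le T$. Section 2 defines local generators.

**A diffusive bound.** A local generator determines a random walk on $[d]$. Start one walker at each coordinate, and let $\mathcal N_{\mathbf S}(t)$ be the expected number that lie outside their initial block at time $t$. Theorem 3.1 states that
$$\Phi^\mu_{\mathbf S}(P_t)\le C\kappa^2\,\mathcal N_{\mathbf S}(t),\qquad t\ge1.$$
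For $\mu=\pi$, the parameter $\kappa$ is the logarithm of the alphabet size. For other $\mu$, it is the largest single-site energy. In particular, for Glauber or Kawasaki dynamics on a lattice, at any positive temperature and from any initial configuration, the mutual information between $A$ and $A^c$ is $O(\sqrt t\,|\partial A|)$, uniformly in the volume.

**The minimax problem.** Section 4 constructs, for every reversible chain, one factorizable matrix that is nearly optimal for all powers at once. Its excess loss is logarithmic in each block size and does not depend on $T$.

**The optimal partition.** Section 5 proves a lower bound that holds for all partitions simultaneously. This gives the exact order stated in the abstract, and shows that cubes are optimal in the worst case (Theorem 5.3). For $D\ge2$, a small loss $\varepsilon$ per site requires blocks of side of order $\sqrt T/\varepsilon$. A bound linear in time would require $T/\varepsilon$.

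**Examples.** Section 6 treats the Curie–Weiss chain of [3]. It also shows that $\mathcal N_{\mathbf S}$ is the right quantity on every bounded-degree graph, up to logarithms, and that reversibility is needed.

## 2 Preliminaries

### 2.1 Projection and factorization of multivariate Markov chains

Throughout, $\pi$ is strictly positive and $q=\max_i|\mathcal X^{(i)}|\ge2$. Irreducibility is not assumed. We write $x_S$ for the coordinates of $x$ in $S$ and $\mu_S$ for a marginal of $\mu$. We drop the subscript in expressions such as $\pi(y_S)$ or $\pi(y_A\mid y_{A^c})$. Recall that
$$D^\mu_{\rm KL}(M\|Q)=\sum_{x,y}\mu(x)M(x,y)\ln\frac{M(x,y)}{Q(x,y)}.$$

Let $(X,Y)$ have law $\mu(x)M(x,y)$. The keep-$S$-in matrix $M^{(S)}$ is the conditional law of $Y_S$ given $X_S$. Expanding the logarithm gives the Pythagorean identity of [1]:
$$D^\mu_{\rm KL}(M\|\otimes_jQ_j)=\Phi^\mu_{\mathbf S}(M)+\sum_jD^{\mu_{S_j}}_{\rm KL}(M^{(S_j)}\|Q_j),\tag{2.1}$$
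$$\Phi^\mu_{\mathbf S}(M)=\sum_jH(Y_{S_j}\mid X_{S_j})-H(Y\mid X).\tag{2.2}$$
We omit the superscript of $\Phi$ when $\mu=\pi$.

### 2.2 Some properties of the distance to factorizability

**Lemma 2.1.**

1. $\Phi^\mu_{\mathbf S}$ is additive over independent systems, and does not increase when blocks are merged.
2. Moving one coordinate to another, possibly empty, block changes $\Phi^\mu_{\mathbf S}$ by at most $2\ln q$.
3. If $M,M'$ are $\pi$-stationary, then $\Phi_{\mathbf S}(MM')\le\Phi_{\mathbf S}(M)+\Phi_{\mathbf S}(M')$.

*Proof.* Item 1 follows from (2.2) and the inequality $H(Y_{A\cup B}\mid X_{A\cup B})\le H(Y_A\mid X_A)+H(Y_B\mid X_B)$. For item 2, adding a coordinate to $A$ changes $H(Y_A\mid X_A)$ by at most $\ln q$. For item 3, $\mathcal F(\mathbf S)$ is closed under products, and the chain rule and data processing give
$$D^\pi_{\rm KL}(MM'\|QQ')\le D^\pi_{\rm KL}(M\|Q)+D^\pi_{\rm KL}(M'\|Q').\qquad\square$$

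### 2.3 Definition and examples of local chains

A generator is **$k$-local** if it is a finite sum of *moves* $\alpha$ of the following kind. Each move has jump rates $c_\alpha(y,y')$, a support $V_\alpha\subseteq[d]$, an anchor $o_\alpha\in V_\alpha$, and weights $\gamma_\alpha(i)\ge0$ that equal $1$ on $V_\alpha$. We require:

- **(L1)** $\pi(y)c_\alpha(y,y')=\pi(y')c_\alpha(y',y)$ and $\sum_{y'}c_\alpha(y,y')\le1$. The rate vanishes unless $y$ and $y'$ agree outside $V_\alpha$.
- **(L2)** Changing the common value of $y$ and $y'$ at $i\notin V_\alpha$ multiplies $c_\alpha(y,y')$ by a factor in $[e^{-\gamma_\alpha(i)},e^{\gamma_\alpha(i)}]$.
- **(L3)** $\sum_i\gamma_\alpha(i)\le k$ for all $\alpha$, and $\sum_\alpha\gamma_\alpha(i)\le k$ for all $i$.

This allows conservation laws, kinetic constraints and summable long-range interactions. Write $\gamma_\alpha(A)=\sum_{i\in A}\gamma_\alpha(i)$.

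The **comparison walk** $(W_t)$ on $[d]$ receives, from each pair $(\alpha,i)$, a rate $\gamma_\alpha(i)$ of jumping between $o_\alpha$ and $i$ in either direction. Its generator $-\Delta$ satisfies, for the counting measure,
$$\langle f,\Delta f\rangle=\mathcal E(f)=\sum_\alpha\mathcal E_\alpha(f),\qquad\mathcal E_\alpha(f)=\sum_i\gamma_\alpha(i)\,|f(i)-f(o_\alpha)|^2.$$
For vector-valued $f$ we use the Euclidean norm. Define
$$\mathcal N_{\mathbf S}(t)=\sum_j\sum_{i\in S_j}\mathbb P_i(W_t\notin S_j)=\sum_j\langle1_{S_j},(I-e^{-t\Delta})1_{S_j}\rangle.$$
This function is nondecreasing and concave, and it vanishes at $0$.

A **lattice chain of range $r$** has coordinates $(\mathbb Z/R\mathbb Z)^D$, so that $d=R^D$, and one move anchored at each site. The support of that move is the $\ell^\infty$-ball of radius $r$, and its weights vanish outside the ball. Every reversible finite-range system with bounded rates has this form after a constant time change.

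Let $|\partial\mathbf S|$ be the number of lattice edges joining different blocks. For $z\in\mathbb Z^D$, at most $|z|_1|\partial\mathbf S|$ sites $i$ lie in a different block from $i+z$. The comparison walk of a lattice chain is translation invariant with bounded symmetric steps. Hence
$$\mathcal N_{\mathbf S}(t)\le C_{D,r}\sqrt t\,|\partial\mathbf S|.\tag{2.3}$$

## 3 A diffusive bound on the distance to factorizability

In this section $G$ is $k$-local, and $C$ denotes constants depending only on $k$. For an initial law $\mu$, set
$$\kappa=\ln q\quad\text{if }\mu=\pi,\qquad\kappa=\max_{i,x}\ln\frac1{\pi(x_i\mid x_{[d]\setminus\{i\}})}\quad\text{otherwise}.$$
In both cases $\kappa\ge\ln q$.

**Theorem 3.1 (Comparison with a random walk).** For every $\mu$, every partition $\mathbf S$, every $T\ge1$ and every $t\le T$,
$$\Phi^\mu_{\mathbf S}(P_t)\le C\kappa^2\,\mathcal N_{\mathbf S}(T).$$

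We first bound the information carried across a cut by a move in terms of that move's entropy production. We then show that a region has a limited supply of entropy production. Finally, we move the cut to a random nearby position, so that it uses little of this supply.

Let $X\sim\mu$, let $Y$ be the state at time $t>0$, and let $p$ be their joint law. For a move $\alpha$, put
$$u=p(x,y)c_\alpha(y,y'),\qquad u^*=p(x,y')c_\alpha(y',y),\qquad J=(u-u^*)_+.$$
Unlabelled sums run over the triples $(x,y,y')$ with $u>0$. By (L1), this set is symmetric under $y\leftrightarrow y'$. If $f$ is antisymmetric under this exchange, then $\sum uf=\sum Jf$. Define
$$\sigma_\alpha=\sum u\ln\frac u{u^*}=\sum J\ln\frac u{u^*}\ge0,\qquad h_\alpha=\min\{1,\sqrt{\sigma_\alpha}\}.$$
We have $\sum u\le1$, and $J/u\le\min\{1,\ln(u/u^*)\}$ wherever $J>0$. Thus $\sum J^2/u\le h_\alpha^2$, and Cauchy–Schwarz gives
$$\sum J|f|\le h_\alpha\Big(\sum uf^2\Big)^{1/2}\le h_\alpha\max|f|.\tag{3.1}$$

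As in [13], we split time derivatives into the contributions of the moves. Put
$$a_\alpha(U|S)=\sum u\ln\frac{p(x_S,y_U)}{p(x_S,y'_U)},\qquad b_\alpha(U)=\sum u\ln\frac{\pi(y'_U)}{\pi(y_U)}.$$
The support of $p$ is constant for $t>0$, and the forward equation gives
$$\frac d{dt}H(Y_U\mid X_S)=\sum_\alpha a_\alpha(U|S),\qquad\frac d{dt}\mathbb E\ln\pi(Y_U)=\sum_\alpha b_\alpha(U).$$
Both contributions vanish if $V_\alpha\cap U=\emptyset$. Write $a_\alpha,b_\alpha$ for their values at $U=S=[d]$. Detailed balance gives $a_\alpha+b_\alpha=\sigma_\alpha$.

**Lemma 3.2 (Information carried by one move).** Let $\lambda=2k\kappa+2$. For all $S,U\subseteq[d]$, we have $|b_\alpha(U)|\le k\kappa h_\alpha$ and
$$a_\alpha(U|S)\le a_\alpha+\lambda\gamma_\alpha(U^c)h_\alpha,\qquad b_\alpha(U)\le b_\alpha+\lambda\gamma_\alpha(U^c)h_\alpha.$$

*Proof.* If $\mu=\pi$, then $\sum_xu=\pi(y)c_\alpha(y,y')$ is symmetric, so $b_\alpha(U)=0$. Otherwise, $\pi(y'_U)/\pi(y_U)$ is a ratio of two conditional probabilities of at most $k$ coordinates, each in $[e^{-k\kappa},1]$. The first claim follows from (3.1). Now put $\gamma=\gamma_\alpha(U^c)$.

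*Case 1: $V_\alpha\subseteq U$.* Let $\bar u,\bar u^*$ be the sums of $u,u^*$ over the triples with given $(x_S,y_U,y'_U)$. By (L2), $\bar u$ is within a factor $e^\gamma$ of $p(x_S,y_U)c_\alpha(y,y')$, and similarly for $\bar u^*$. Hence
$$\ln\frac{p(x_S,y_U)}{p(x_S,y'_U)}=\ln\frac{\bar u}{\bar u^*}-\ln\frac{\pi(y')}{\pi(y)}+\epsilon,$$
where $\epsilon$ is antisymmetric and $|\epsilon|\le2\gamma$. The log-sum inequality gives $\sum u\ln(\bar u/\bar u^*)\le\sigma_\alpha$. By (3.1),
$$a_\alpha(U|S)\le\sigma_\alpha-b_\alpha+2\gamma h_\alpha=a_\alpha+2\gamma h_\alpha.$$
Next, $\pi(y'_U)/\pi(y_U)$ is an average over $y_{U^c}$ of the ratios $\pi(y')/\pi(y)=c_\alpha(y,y')/c_\alpha(y',y)$. These are within a factor $e^{2\gamma}$ of one another. So $|b_\alpha(U)-b_\alpha|\le2\gamma h_\alpha$.

*Case 2: $V_\alpha\not\subseteq U$.* Here $\gamma\ge1$, so the bound on $b_\alpha(U)$ follows from the first claim. Set
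$$\xi=\ln\frac{p(x_S,y_U)\,u^*}{p(x_S,y'_U)\,u},\qquad\text{so that}\qquad a_\alpha(U|S)=\sigma_\alpha+\sum J\xi.$$
Since $p(x_S,y_U)\le p(x_S,y'_{U\setminus V_\alpha})$ and $\sum_yc_\alpha(y',y)\le1$,
$$\sum ue^\xi\le\mathbb E\,\frac1{p(Y_{U\cap V_\alpha}\mid X_S,Y_{U\setminus V_\alpha})}\le q^k.$$
The $u$-mass of $\{\xi>s\}$ is therefore at most $\min\{1,q^ke^{-s}\}$, which gives $\sum u\xi_+^2\le(k\ln q+2)^2$. By (3.1), $a_\alpha(U|S)\le\sigma_\alpha+(k\ln q+2)h_\alpha$. Finally, $\sigma_\alpha\le a_\alpha+k\kappa h_\alpha$. $\square$

The quantity $\sigma_\alpha$ depends on the law of the whole configuration. The free energy of a marginal, used in [11, 12], controls only the smaller entropy production of that marginal. We use instead the free energy of a region *conditioned on its exterior*.

**Lemma 3.3 (Local supply of entropy production).** Let $\eta:[d]\to[0,\infty)$ and $\eta_\alpha=\min_{V_\alpha}\eta$. Then
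$$\int_0^T\sum_\alpha\eta_\alpha^2\sigma_\alpha\,dt\le2\kappa\sum_i\eta(i)^2+C\kappa^2T\,\mathcal E(\eta).$$

*Proof.* For $A\subseteq[d]$, let
$$F_A(t)=H(Y_A\mid X,Y_{A^c})+\mathbb E\ln\pi(Y_A\mid Y_{A^c}).$$
This is minus a conditional relative entropy, and its second term is at least $-\kappa|A|$. So $-\kappa|A|\le F_A\le0$. By Lemma 3.2,
$$F_A'=\sum_\alpha\big(\sigma_\alpha-a_\alpha(A^c|[d])-b_\alpha(A^c)\big)\ge\sum_{V_\alpha\subseteq A}\sigma_\alpha-2\lambda\sum_{V_\alpha\not\subseteq A}\gamma_\alpha(A)h_\alpha.$$
The case $A=[d]$ shows that each $\sigma_\alpha$ is integrable. Now take $A=\{\eta^2>s\}$, and integrate over $s>0$ and $t\in[0,T]$:
$$\int_0^T\sum_\alpha\eta_\alpha^2\sigma_\alpha\,dt\le\kappa\sum_i\eta(i)^2+\int_0^T\sum_\alpha2\lambda h_\alpha\sum_i\gamma_\alpha(i)\big(\eta(i)^2-\eta_\alpha^2\big)_+dt.$$
Let $\Theta_\alpha=\sum_i\gamma_\alpha(i)(\eta(i)-\eta_\alpha)^2$. Since $(\eta(o_\alpha)-\eta_\alpha)^2\le\mathcal E_\alpha(\eta)$, we have $\Theta_\alpha\le(2+2k)\mathcal E_\alpha(\eta)$. The $\alpha$-term in the last integral is at most
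$$2\lambda h_\alpha\big(2\eta_\alpha\sqrt{k\Theta_\alpha}+\Theta_\alpha\big)\le\tfrac12\eta_\alpha^2\sigma_\alpha+(8k\lambda^2+2\lambda)\Theta_\alpha.$$
Absorbing the first term into the left side proves the lemma. $\square$

*Proof of Theorem 3.1.* Write $\mathcal N=\mathcal N_{\mathbf S}(T)$. Put $\phi_j=e^{-T\Delta}1_{S_j}$, $\phi=(\phi_1,\dots,\phi_m)$ and $g=1-\max_j\phi_j$. The definition of $\mathcal N$ and the inequality $xe^{-2x}\le1-e^{-x}$ give
$$\sum_ig(i)\le\mathcal N,\qquad T\mathcal E(\phi)\le\mathcal N.\tag{3.2}$$
Also, $|g(i)-g(i')|\le|\phi(i)-\phi(i')|$.

*Step 1: a random partition.* We use threshold rounding, as in multiway cut algorithms [14]. Choose $s$ uniformly in $(\frac12,\frac34)$. The sets $U_j=\{\phi_j>s\}$ are disjoint because $\sum_j\phi_j=1$. Together with the remainder $U_0$, they form a partition $\mathbf U$.

If $i\in S_j\setminus U_j$, then $\mathbb P_i(W_T\notin S_j)\ge\frac14$. There are at most $4\mathcal N$ such coordinates, so Lemma 2.1 gives
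$$\Phi^\mu_{\mathbf S}(P_t)\le\Phi^\mu_{\mathbf U}(P_t)+8\mathcal N\ln q.\tag{3.3}$$
If $\mathbf U$ separates $i$ from $i'$, then $s$ lies between $\phi_j(i)$ and $\phi_j(i')$ for an index $j$ at which one of these exceeds $\frac12$. There are at most two such indices. The separation probability is thus at most $8|\phi(i)-\phi(i')|$. Let $\delta_\alpha$ be the $\gamma_\alpha$-weight of the coordinates separated from $o_\alpha$. Then
$$\mathbb E_s\delta_\alpha\le8\sqrt{k\,\mathcal E_\alpha(\phi)}.\tag{3.4}$$

*Step 2: the contribution of a move.* By (2.2), $\frac d{dt}\Phi^\mu_{\mathbf U}(P_t)=\sum_\alpha\zeta_\alpha$, where
$$\zeta_\alpha=\sum_{j=0}^ma_\alpha(U_j|U_j)-a_\alpha.$$
If $V_\alpha$ lies in one block of $\mathbf U$, Lemma 3.2 gives $\zeta_\alpha\le\lambda\delta_\alpha h_\alpha$. Otherwise $\delta_\alpha\ge1$ and $V_\alpha$ meets at most $k$ blocks. Lemma 3.2 and $a_\alpha\le\sigma_\alpha+k\kappa h_\alpha$ then give $\zeta_\alpha\le k\sigma_\alpha+C\kappa\delta_\alpha h_\alpha$. By (3.4), every move satisfies
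$$\mathbb E_s\zeta_\alpha\le C\sigma_\alpha+C\kappa^2\mathcal E_\alpha(\phi).\tag{3.5}$$

Call $\alpha$ *rough* if $|\phi(i)-\phi(o_\alpha)|>\frac1{16}$ for some $i\in V_\alpha$. Call it *exposed* if it is rough or $g(o_\alpha)\ge\frac18$.

If $\alpha$ is not exposed, then $\phi_j(o_\alpha)>\frac78$ for some $j$. Every $i$ with $|\phi(i)-\phi(o_\alpha)|\le\frac18$ then lies in $U_j$. Hence $V_\alpha\subseteq U_j$ and $\delta_\alpha\le64\mathcal E_\alpha(\phi)$. For such a move, (3.5) holds without the term $C\sigma_\alpha$.

*Step 3: the exposed moves.* Let $Z$ be the union of the supports of the rough moves. Then $|Z|\le256k\,\mathcal E(\phi)$, and (L3) gives $\mathcal E(1_Z)\le C|Z|$. Take $\eta=g+1_Z$. Every exposed move has $\eta_\alpha\ge\frac1{16}$. By (3.2) and $T\ge1$, both $\sum_i\eta(i)^2$ and $T\mathcal E(\eta)$ are at most $C\mathcal N$. Lemma 3.3 yields
$$\int_0^T\sum_{\alpha\text{ exposed}}\sigma_\alpha\,dt\le C\kappa^2\mathcal N.$$
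Since $\Phi^\mu_{\mathbf U}(P_0)=0$, integrating the bounds of Step 2 gives $\mathbb E_s\Phi^\mu_{\mathbf U}(P_t)\le C\kappa^2\mathcal N$. Now apply (3.3). $\square$

Taking $\mu$ to be a point mass and using (2.2) and (2.3), we obtain the following.

**Corollary 3.4 (Diffusive area law).** Start a lattice chain of range $r$ from any configuration, and let $Y$ be its state at time $t\ge1$. For every set of sites $A$, with edge boundary $\partial A$,
$$I(Y_A;Y_{A^c})\le C_{D,r}\,\kappa^2\sqrt t\,|\partial A|.$$

## 4 The minimax problem for the powers of a reversible chain

The best factorization of $P^n$ depends on $n$. We now bound the cost of using one factorization for all $n$. Put
$$\rho(S)=1+\ln\big(2+2H(\pi_S)\big)\le1+\ln(2+2|S|\ln q).$$

**Theorem 4.1 (One factorization for all powers).** Let $P$ be any $\pi$-reversible transition matrix. There is $Q^\star\in\mathcal F(\mathbf S)$ such that every mixture $M$ of powers of $P$ satisfies
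$$D^\pi_{\rm KL}(M\|Q^\star)\le\Phi_{\mathbf S}(M)+\sum_j\rho(S_j).$$

*Proof.* By (2.1) and convexity, it suffices to find, for each $S\subseteq[d]$, a matrix $Q_S$ with
$$D^{\pi_S}_{\rm KL}\big((P^n)^{(S)}\|Q_S\big)\le\rho(S)\qquad\text{for all }n\ge0.\tag{4.1}$$
Let $(X_n)$ be the stationary chain, $Z=(X_0)_S$ and $I_n=I(Z;X_n)$. This sequence is nonincreasing and lies in $[0,H(\pi_S)]$.

Take $n\le n'$ of the same parity, and put $l=(n+n')/2$. Then $I_n-I_l=I(Z;X_n\mid X_l)$. By reversibility, this is the relative entropy of $(Z,X_n,X_l)$ with respect to the triple obtained by resampling the middle entry from $P^{l-n}(X_l,\cdot)$. In the resampled triple, the first two entries have the law of $(Z,X_{n'})$. Data processing gives
$$D^{\pi_S}_{\rm KL}\big((P^n)^{(S)}\|(P^{n'})^{(S)}\big)\le I_n-I_l\le I_n-I_{n'}.\tag{4.2}$$
This is a form of the relaxation inequality of Shiraishi and Saito [15].

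Group the integers $n$ by parity and by $\lfloor I_n\rfloor$. There are at most $2+2H(\pi_S)$ groups. Represent a finite group by $(P^{n'})^{(S)}$, where $n'$ is its largest element. Represent an infinite group by a subsequential limit of its matrices. By (4.2) and lower semicontinuity, each $(P^n)^{(S)}$ has divergence at most $1$ with respect to its representative. The uniform mixture of the representatives satisfies (4.1). $\square$

For these families, the upper and lower values of the pure-strategy game in [3] therefore differ by at most $\sum_j\rho(S_j)$.

**Theorem 4.2 (Upper bound on the minimax value).** If $G$ is $k$-local, then for all $\mathbf S$ and $T\ge1$,
$$\overline v(\mathbf S,\mathcal B_T)\le\sup_{M\in\mathcal B_T}D^\pi_{\rm KL}(M\|Q^\star)\le C_k(\ln q)^2\mathcal N_{\mathbf S}(T)+C\sum_j\rho(S_j).$$

*Proof.* Fix $n\ge1$. Let $N$ be Poisson with mean $n/2$, and put $\overline P=\mathbb E[P^N]=P_{n/(2\nu)}$. For every $Q$,
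$$\mathbb ED^\pi_{\rm KL}(P^N\|Q)=\mathbb ED^\pi_{\rm KL}(P^N\|\overline P)+D^\pi_{\rm KL}(\overline P\|Q).$$
Choosing $Q=Q_{[d]}$ from (4.1) shows that the first term on the right is at most $\rho([d])$. Choosing $Q$ to be the best factorization of $\overline P$ then gives
$$\mathbb E\Phi_{\mathbf S}(P^N)\le\rho([d])+\Phi_{\mathbf S}(P_{n/(2\nu)}).$$

Let $B$ be binomial with parameters $(n,\frac12)$, and let $N'$ be an independent copy of $N$. By Stirling's formula,
$$\mathbb P(B=l)=\mathbb P(N=l)\,\frac{\mathbb P(N'=n-l)}{\mathbb P(N+N'=n)}\le C\,\mathbb P(N=l).$$
Apply Lemma 2.1 to $P^n=P^BP^{n-B}$. This gives $\Phi_{\mathbf S}(P^n)\le2\mathbb E\Phi_{\mathbf S}(P^B)\le C\,\mathbb E\Phi_{\mathbf S}(P^N)$.

Subadditivity of entropy gives $\rho([d])\le\sum_j\rho(S_j)$. By Theorems 3.1 and 4.1,
$$D^\pi_{\rm KL}(P^n\|Q^\star)\le C_k(\ln q)^2\mathcal N_{\mathbf S}(1+n/\nu)+C\sum_j\rho(S_j).$$
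This also holds for $n=0$. Average over $n=\tau$, using convexity of the divergence, concavity of $\mathcal N_{\mathbf S}$, and $\mathcal N_{\mathbf S}(1+T)\le2\mathcal N_{\mathbf S}(T)$. $\square$

## 5 A matching lower bound and the optimal partition

Random transpositions move letters a distance $\sqrt t$. With a bounded alphabet, however, the entropy of the shuffle exceeds the information in the letters. We need a chain that moves information equally far while producing only bounded entropy per site.

**Theorem 5.1 (Scrambling in diffusive time).** For each $\delta\in(0,\frac14]$ there are $q_0,A,n_0$ with the following property. For every even $n\ge n_0$ there is a reversible chain of range $2$ on a segment of $n^2$ sites, with at most $q_0$ symbols per site, such that
$$\Phi_{(S,S^c)}(P_t)\ge n^2\qquad\text{whenever }t\ge An^4\text{ and }\delta n^2\le|S|\le(1-\delta)n^2.$$

The chain treats the segment as an $n\times n$ array, and adds each row to the next in time of order $n^3$. It thereby simulates the triangular matrix walk of [16], which mixes after order $n$ such operations per row.

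### 5.1 Construction

Divide the segment into $n$ consecutive *words* of $n$ sites. Each site carries two data letters in $\mathbb F_2^K$, where $K=\lceil24/\delta\rceil$. They belong to two independent layers.

**Trains.** For each $1\le a<n$, a *train* acts on the first-layer letters of words $a$ and $a+1$. Number the sites of these words $1,\dots,2n$. For $1\le z<2n$ with $z\ne n$, let $s_z$ exchange letters $z$ and $z+1$. Let $s_n$ add letter $n$ to letter $n+1$. These maps are involutions, and $\Lambda=s_{2n-1}\cdots s_1$ acts by
$$(x_1,\dots,x_n;\ y_1,\dots,y_n)\mapsto(x_2,\dots,x_n,x_1;\ y_2,\dots,y_n,y_1+x_1).$$
Thus $\Lambda^n$ adds word $a$ to word $a+1$.

Let $\ell$ be the least multiple of $4n-2$ with $\ell\ge512n/\delta$. Each train has its own track $\mathbb Z/\ell\mathbb Z$. It consists of $n$ heads at positions $z_1>\dots>z_n$, after lifting to $\mathbb Z$, with gaps $z_i-z_{i+1}\in\{1,2\}$. This is Rubinstein's model of a reptating polymer [17]. We call $z_1$ the front and $z_n$ the rear.

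Put $I^-=[1,4n-1]$ and $I^+=[1-n,3n-1]$. A configuration $\omega$ of all the trains is *legal* if there is no $a$ such that train $a$ meets $I^+$ and train $a+1$ meets $I^-$.

Each head steps in each direction at rate $1$, provided that the gap rule and legality are preserved. When a head crosses the bond $(z,z+1)$ with $1\le z<2n$, in either direction, $s_z$ is applied to the data.

**Rotors.** In the second layer, each word has a single head, which performs simple random walk on $\mathbb Z/(2n-2)\mathbb Z$. Crossing the bond $(z,z+1)$ with $1\le z<n$ exchanges letters $z$ and $z+1$ of that word. One lap shifts the word cyclically.

**Locality.** Store position $z$ of the track of train $a$ at site $f(z)$ of its two words. Here $f(z)=z$ on $[1,2n]$, $f(z)=4n-z$ on $[2n,4n-1]$, and $f$ has period $4n-2$. Each position is marked empty, front, middle or rear. Fold each rotor track over its word in the same way. Each site stores a number of positions bounded in terms of $\delta$.

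Both endpoints of $I^-$ lie at the first site of word $a$, and both endpoints of $I^+$ lie at the first site of word $a+1$. At these sites, store flags recording whether the train meets the corresponding arc. A flag changes only when the front or rear crosses an endpoint of its arc. The two flags in any legality constraint are stored at the same site.

A step across $(z,z+1)$ thus depends only on positions $z-1,\dots,z+2$ and on the flags and letters at those sites. It exchanges pairs of local patterns. It extends to an involution of range $2$ of the whole product space, by acting as the identity on all other patterns. The rates are therefore symmetric.

Let $\pi_0$ be the uniform law on the states with legal trains, correct flags, one head per rotor and arbitrary data. This law is reversible. We start the chain from $\pi_0$ until the last step of the proof.

**The simulated walk.** Call a train *working* if, for some lift, $z_1\ge2$ and $z_n\le2n-1$. A working train meets both arcs, so adjacent trains never work together.

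Put $\Lambda_z=s_{z-1}\cdots s_1$ for $1\le z\le2n$. Put $\Lambda_z=I$ for $z<1$ and $\Lambda_z=\Lambda$ for $z>2n$. To a working train, associate the map $\Lambda_{z_n}\cdots\Lambda_{z_1}$. Let $\Gamma_\omega$ be the product of these maps over the working trains, which act on disjoint sites.

If a head crosses $(z,z+1)$, the heads behind it are at positions $z'\le z-1$, and $s_z$ commutes with each $\Lambda_{z'}$. Consequently, if $y$ denotes the first-layer data, then $\Gamma_\omega^{-1}y$ is unchanged by every step, with one exception. When the rear of train $a$ crosses $(2n-1,2n)$, word $a$ of $\Gamma_\omega^{-1}y$ is added to word $a+1$.

Let $E_a\in GL_n(\mathbb F_2)$ add entry $a$ to entry $a+1$. Let $\mathsf B_t$ be the product of the $E_a$ over the exceptional steps up to time $t$. On each of the $K$ bit planes, the first layer evolves by the matrix
$$\mathsf M_t=\Gamma_{\omega_t}(\mathsf B_t\otimes I_n)\Gamma_{\omega_0}^{-1}.\tag{5.1}$$

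### 5.2 Relaxation of the simulated walk

Let $\Omega_i\subseteq\mathbb F_2^n$ be the set of vectors whose first nonzero entry is the $i$-th. Applying each $E_a$ at rate $1$ gives the East model at density $\frac12$ on $\Omega_i$. Its spectral gap is bounded below uniformly in its length ([18]; see also [16, Section 2.1]). That is, for an absolute constant $C$ and $v$ uniform on $\Omega_i$,
$$\operatorname{Var}F(v)\le C\sum_a\mathbb E\big(F(E_av)-F(v)\big)^2.\tag{5.2}$$

**Lemma 5.2.** There is $A=A(\delta)$ such that, for $v\in\Omega_i$ and $t\ge An^4$, the law of $\mathsf B_tv$ is within total variation distance $2^{-n}$ of the uniform law on $\Omega_i$.

*Proof.* The pair $(\omega_t,\mathsf B_tv)$ is a Markov chain with symmetric rates. Write its Dirichlet form for the uniform law as $\mathcal D=\sum_a\mathcal D_a$, where $\mathcal D_a$ collects the steps of train $a$. We use comparison by paths [19]. Constants may depend on $\delta$.

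*Step 1: shifting a train by one position.* Let $\theta_a$ advance every head of train $a$ by one, applying $E_a$ if the rear crosses $(2n-1,2n)$. We claim that, for a uniform state $x$,
$$\mathbb E\big[(F(\theta_ax)-F(x))^2;\ \theta_ax\text{ legal}\big]\le Cn\,\mathcal D_a(F).\tag{5.3}$$
Exchanging two adjacent gaps is either trivial or one step of a middle head. The exchange $\Sigma$ of the first and last gaps is a product of fewer than $2n$ such exchanges, and it uses each head at most twice. We realize $\theta_a$ as follows.

- If the first gap is $1$: advance the front, apply $\Sigma$, advance the rear, apply $\Sigma$.
- If the first gap is $2$: apply $\Sigma$, advance the rear, apply $\Sigma$, advance the front.

The train stays within the union of its initial and final spans, so all intermediate states are legal. The rear moves exactly once, so the effect on the vector is correct. In each of the two cases, the state after any given number of steps determines $x$. There are at most $4n$ steps, and each head is used at most four times. Cauchy–Schwarz gives (5.3).

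*Step 2: one row operation.* We construct a path of unit shifts from $(\omega,v)$ to $(\omega,E_av)$.

First clear each of the trains $a\pm1$ that meets $I^-\cup I^+$, using the lift that meets this interval. If its rear is at most $2n-1$, shift it backward $10n$ times. Otherwise, shift it forward $10n$ times. These shifts raise no flag, and the rear does not cross $(2n-1,2n)$. The train ends outside both arcs.

Next, shift train $a$ forward $\ell$ times. This is legal, returns the train to its initial state, and applies $E_a$ once. Finally, undo the shifts of the neighbours.

There are at most nine cases, according to how the neighbours move. In each case the path has at most $Cn$ shifts, and the state after any given number of shifts determines the initial state. By Cauchy–Schwarz and (5.3),
$$\mathbb E\big(F(\omega,E_av)-F(\omega,v)\big)^2\le Cn^3\sum_{|a'-a|\le1}\mathcal D_{a'}(F).\tag{5.4}$$

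*Step 3: decay.* Consider the functions with $\sum_vF(\omega,v)=0$ for every $\omega$. They form a subspace invariant under the generator, because each $E_a$ permutes $\Omega_i$. On this subspace, (5.2) and (5.4) give $\|F\|_2^2\le Cn^3\mathcal D(F)$.

Since $\omega_0$ is uniform, the initial density minus $1$ lies in this subspace. Its norm is at most $2^{n/2}$. At time $t$, the norm is at most $2^{n/2}e^{-t/(Cn^3)}$, which proves the lemma. $\square$

*Proof of Theorem 5.1.* For a square matrix over $\mathbb F_2$, define the cut rank
$$\operatorname{cr}_S(\mathsf M)=\operatorname{rank}\mathsf M_{S,S^c}+\operatorname{rank}\mathsf M_{S^c,S}.$$
Let $\mathsf M'_t$ be the permutation matrix applied to the second layer. The motion of the heads is independent of the initial data, which are uniform. Conditioning on this motion gives
$$H(Y_S\mid X_S)+H(Y_{S^c}\mid X_{S^c})\ge K\ln2\;\mathbb E\big[\operatorname{cr}_S(\mathsf M_t)+\operatorname{cr}_S(\mathsf M'_t)\big].\tag{5.5}$$
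Given $X$, the state $Y$ is determined by $\omega_t$, by $\mathsf B_t$, and by the lifted rotor positions modulo $n(2n-2)$. For large $n$, therefore,
$$H(Y\mid X)\le\ln\big((\ell2^n)^n\,2^{n^2}(2n^2)^n\big)\le2n^2.\tag{5.6}$$
This bound does not depend on $K$.

View the sites as an array whose rows are the words. Let $r_a$ and $c_i$ be the numbers of sites of $S$ in row $a$ and in column $i$.

*The rotors.* For $t\ge An^4$ and $A$ large, each lifted rotor position takes each residue modulo $n(2n-2)$ with at least half the uniform probability, whatever its starting point. So each letter is sent to each site of its word with probability at least $1/(2n)$. The cut rank of a permutation matrix counts the letters that change sides. Hence
$$\mathbb E\operatorname{cr}_S(\mathsf M'_t)\ge\sum_ar_a(n-r_a)/n.\tag{5.7}$$

*The trains.* Let $V\subseteq\{1,\dots,n/2\}$ and $V'\subseteq\{n/2+1,\dots,n\}$. Let $v$ be uniform among the vectors supported in $V$. By Lemma 5.2,
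$$\mathbb E\,2^{-\operatorname{rank}(\mathsf B_t)_{V',V}}=\mathbb P\big((\mathsf B_tv)_{V'}=0\big)\le2^{-|V|}+2^{-|V'|}+2^{-n}.$$
By Jensen's inequality, the expected rank is at least $\min\{|V|,|V'|\}-2$.

Suppose $U\subseteq[n]$ has $\beta$ elements in the first half and $\beta'$ in the second. Applying this bound to a submatrix of each off-diagonal block gives
$$\mathbb E\operatorname{cr}_U(\mathsf B_t)\ge\min\{\beta',\tfrac n2-\beta\}+\min\{\tfrac n2-\beta',\beta\}-4=\min\{|U|,n-|U|\}-4.$$
The matrix $\mathsf B_t\otimes I_n$ acts separately on the columns, so its expected cut rank is at least $\sum_ic_i(n-c_i)/n-4n$.

Given the other trains, a train is uniform on a set that contains all states avoiding both arcs. This set contains at least half of its states. For given gaps, at most $4n$ rear positions make the train working. It is therefore working with probability at most $8n/\ell$.

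By (5.1), the rank of $\mathsf M_t-\mathsf B_t\otimes I_n$ is at most $2n$ times the total number of trains working at times $0$ and $t$. Its expectation is at most $32n^3/\ell\le\delta n^2/16$. Thus
$$\mathbb E\operatorname{cr}_S(\mathsf M_t)\ge\sum_ic_i(n-c_i)/n-4n-\delta n^2/8.\tag{5.8}$$

*Conclusion.* By the Efron–Stein inequality on $[n]\times[n]$, the sums in (5.7) and (5.8) add up to at least $n^2\operatorname{Var}(1_S)\ge\delta n^2/2$. For $n\ge32/\delta$, the expectation in (5.5) is then at least $\delta n^2/4$. With (2.2) and (5.6), this gives
$$\Phi^{\pi_0}_{(S,S^c)}(P_t)\ge(6\ln2-2)n^2>2n^2.$$
To obtain a strictly positive $\pi$, mix $\pi_0$ with a small multiple of the uniform law on the whole product space. The mixture is reversible. By uniform continuity of entropy, the lower bound $n^2$ holds for all the stated $t$ and $S$. Finally, slow the chain by a constant factor so that the total rate at each anchor is at most $1$. $\square$

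### 5.3 The optimal partition

**Theorem 5.3 (Exact order of the minimax value).** For each $D\ge1$ there is $q_1$ such that the following holds for $q\ge q_1$ and $r\ge2$, with constants depending only on $D,q,r$. Let $T\ge1$, let $L\ge1$ be an integer, and let $R\ge C\max\{L,\sqrt T\}$. Then
$$\sup_G\ \min_{\mathbf S:\ \max_j|S_j|\le L^D}\ \overline v(\mathbf S,\mathcal B_T)\ \asymp\ d\left(\min\Big\{1,\frac{\sqrt T}L\Big\}+\frac{\ln(1+L)}{L^D}\right).$$
The supremum is over lattice chains of range $r$ on $(\mathbb Z/R\mathbb Z)^D$ with at most $q$ symbols per site, together with their reversible laws. The grid of cubes of side $L$ achieves the upper bound for every such chain.

*Proof.* **Upper bound.** The grid, with its last cubes truncated, has $|\partial\mathbf S|\le Cd/L$ and at most $Cd/L^D$ blocks. If $L\ge\sqrt T$, apply Theorem 4.2 and (2.3). Otherwise use $\overline v\le d\ln q$, which follows by taking $Q$ with uniform rows.

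**Lower bound, first term.** Put $\delta=1/(8D)$. Take the constants of Theorem 5.1 for its chain slowed by a factor $2D$. Let $n$ be the largest even integer with $An^4\le T$.

If $n\ge n_0$, a *cell* is a copy of that chain. It has length $b=n^2$ and is observed at time $t=T$. Otherwise $T$ is bounded. A cell then consists of $b=2$ uniform bits exchanged at rate $1/(2D)$, observed at time $t=1$. In both cases $b\asymp\sqrt T$.

On each axis-parallel line, place an independent cell on every interval $(jb/2,\,jb/2+b]\subseteq(0,R]$, for integers $j\ge0$. Each site lies in at most $2D$ cells, so this defines an admissible chain.

Fix any partition with blocks of size at most $L^D$. A block *owns* a cell if it contains more than $(1-\delta)b$ of its sites. A cell with no owner is *split*. Let $N$ be the number of split cells.

The blocks meeting a split cell can be merged into two groups, each containing at least $\delta b$ of its sites. By Lemma 2.1 and Theorem 5.1, such a cell contributes at least $cb$ to $\Phi_{\mathbf S}(P_t)$. For $b=2$ this holds because the kernel of the cell is not a product. Hence $\overline v(\mathbf S,\mathcal B_T)\ge cbN$, and it suffices to prove
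$$bN\ge\tfrac d4\min\{1,b/L\}.\tag{5.9}$$

Call a site *good* if, in each direction, it lies in a cell with even index $j$ that is owned by the block of that site. For $R\ge8Db$, the number of other sites is at most
$$Dbd/R+D\delta d+bN\le d/4+bN.$$
If $bN\ge d/4$, then (5.9) holds. Otherwise at least $d/2$ sites are good.

By the Loomis–Whitney inequality, a nonempty set of $s\le L^D$ sites meets at least $s^{1-1/D}\ge s/L$ axis-parallel lines. Apply this to the good sites of each block. There are then at least $d/(2L)$ pairs consisting of a line and a block that owns a cell on that line.

Consecutive cells share $b/2$ sites, so they cannot have different owners. A line with $s$ owners therefore has at least $s-1$ split cells. For $R\ge4DL$, we obtain
$$N\ge\frac d{2L}-DR^{D-1}\ge\frac d{4L}.$$
This proves (5.9).

**Lower bound, second term.** Let independent uniform bits flip at rate $1$. Choose a random time $\tau\in[0,1]$ such that $\vartheta=(1-e^{-2\tau})/2$ is uniform on $[0,\frac14]$. Then
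$$\overline v(\mathbf S,\mathcal B_T)\ge\min_{Q\in\mathcal F(\mathbf S)}\mathbb ED^\pi_{\rm KL}(P_\tau\|Q)=\sum_jI\big(\vartheta;\operatorname{Bin}(|S_j|,\vartheta)\big).$$
The empirical frequency in $s$ trials has mean squared error at most $1/(4s)$. The Gaussian entropy bound gives $I(\vartheta;\operatorname{Bin}(s,\vartheta))\ge\frac12\ln s-C$. This information is positive for each $s\ge1$, so it is at least $c\ln(1+s)$. Since $\ln(1+s)/s$ decreases, the sum is at least $cd\,L^{-D}\ln(1+L)$.

The larger of the two lower bounds is at least half their sum. $\square$

**Remark 5.4.** The chain used for the first term depends on $T$ and has conserved quantities. Theorem 5.3 concerns the worst case, and a particular chain may factorize much better.

## 6 Examples

### 6.1 Curie–Weiss model

The Metropolis chain $P$ in [3] has couplings $2^{-|i-i'|}$ on $\{-1,1\}^d$. At temperature $\Theta$, the generator $G=d(P-I)$ is $(1+16/\Theta)$-local. Its moves are single-site flips, with $\gamma_i(i')=8\cdot2^{-|i-i'|}/\Theta$ for $i'\ne i$.

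Let $\mathbf S$ consist of $m$ intervals. For every function $\psi$,
$$\langle1_{S_j},(I-e^{-T\Delta})1_{S_j}\rangle\le2\|1_{S_j}-\psi\|_2^2+2T\mathcal E(\psi).$$
The choice $\psi(i)=(1-\operatorname{dist}(i,S_j)/\sqrt T)_+$ bounds the right side by $C_\Theta\sqrt T$. At every temperature and external field, Theorem 4.2 gives
$$\overline v(\mathbf S,\mathcal B_T)\le C_\Theta\,m\sqrt T+C\sum_j\ln(1+|S_j|).$$
Theorem 4.1 also applies to the mean-field Bernoulli–Laplace chain of [3], since it needs only reversibility.

### 6.2 Interchange process

On a graph with $d$ vertices and bounded degree, exchange the letters at the ends of each edge at rate $1$. Take $\pi$ uniform and $q=d^3$. Each letter follows the comparison walk. We claim that, for every $\mathbf S$ and $t\ge1$,
$$\mathcal N_{\mathbf S}(t)\ln d-1\le\Phi_{\mathbf S}(P_t)\le C\,\mathcal N_{\mathbf S}(t)(\ln d)^2.$$
The upper bound is Theorem 3.1.

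For the lower bound, let $\Xi_j$ be the set of pairs $(i,i')\in S_j^c\times S_j$ such that the letter started at $i$ is at $i'$ at time $t$. This set is independent of $X$. Subadditivity of entropy and conditioning on $\Xi_j$ give
$$\Phi_{\mathbf S}(P_t)\ge\sum_jI(X_{S_j^c};Y_{S_j}\mid X_{S_j})\ge\sum_j\big(\mathbb E|\Xi_j|\ln q-H(\Xi_j)\big).$$
We have $\sum_j\mathbb E|\Xi_j|=\mathcal N_{\mathbf S}(t)$. An indicator with mean $p$ has entropy at most $2p\ln d+d^{-2}$. Summing over the at most $d^2$ pairs gives $\sum_jH(\Xi_j)\le2\mathcal N_{\mathbf S}(t)\ln d+1$, which proves the claim.

### 6.3 Asymmetric exclusion

Consider totally asymmetric exclusion on a ring of even length $R$, with $R/2$ particles that each carry $64$ uniform bits. The uniform law is stationary but not reversible. Let $S$ be half of the ring, and let $t=R/8$.

The cyclic order of the particles is preserved, so $H(Y\mid X)\le R\ln2+\ln R$. The expected number of jumps into $S$ by time $t$ is at least $t/4$. Except with exponentially small probability, no particle makes $R/2$ jumps. In that case, each jump into $S$ is made by a different particle, which starts outside $S$ and ends in $S$.

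Conditioning on the trajectories gives $H(Y_S\mid X_S)\ge2R\ln2-o(1)$. Hence $\Phi_{(S,S^c)}(P_t)\ge ct$ for large $R$, although the cut has only two edges. Without reversibility, the loss can be linear in time.
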